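# Near-minimal excitation and measurement patterns by graph decomposition: an efficient approximation scheme for networks of polynomial expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the joint selection of excited and measured nodes that makes a dynamical network generically identifiable. Such a selection is called a valid Excitation and Measurement Pattern (EMP). Mapurunga, Gevers and Bazanella recently gave an algorithm that produces a valid EMP for a Directed Acyclic Graph (DAG), but its output can be almost twice as large as necessary. We give an algorithm that returns, for any digraph and any $\varepsilon>0$, a valid EMP whose cardinality is at most $1+\varepsilon$ times the minimum. On planar networks with $n$ nodes, and on every other fixed class of polynomial expansion, it runs in time $n^{O(1)}+2^{\mathrm{poly}(1/\varepsilon)}n$. Loops and arbitrary node degrees are allowed. Exact minimization is NP-hard on one such class of DAGs, but we solve it in linear time for DAGs whose biconnected components are two-terminal series-parallel.

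## 1 Introduction

A dynamical network consists of node signals that are linked by transfer functions along the edges of a digraph. Since [2], much work has asked which experiments determine these transfer functions when the digraph is known. If all nodes are excited, or all are measured, the answer is a condition on vertex-disjoint paths [3,4].

The study of networks in which both the excited and the measured nodes are to be chosen began in [5]. Valid EMPs have been characterized for trees [5], isolated loops [6] and Parallel Paths Networks (PPN) [7]. The nodes that always need an excitation or a measurement were determined in [8]. For arbitrary topologies, a rank test decides *local* identifiability [9], but Hansson [10] has shown that an EMP can pass this test without being valid.

Synthesis procedures for DAGs were proposed in [11,12] and, most recently, by Mapurunga, Gevers and Bazanella [1]. Their main result, Theorem 5.2 of [1], states that an EMP built from a cover of the DAG by induced trees and PPNs is valid. Every valid EMP has cardinality between $n$ and $2n$, so it is within a factor 2 of the minimal cardinality $\nu^*$. To our knowledge, no better ratio has been proved for any of these procedures. Section 7 shows that none holds for the algorithm of [1], even on planar DAGs.

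In this paper we strengthen validity to near-minimality. Our algorithm returns a valid EMP of cardinality at most $\nu^*+\varepsilon n$ for every digraph. Its running time is $n^{O(1)}+2^{\mathrm{poly}(1/\varepsilon)}n$ on every fixed class of polynomial expansion. These classes include the planar graphs, the graphs that exclude a fixed minor, and all subgraph-closed classes with strongly sublinear separators [13].

The plan of cutting a graph into small blocks and optimizing each block is due to Lipton and Tarjan [14]. Our cuts come from the method of Plotkin, Rao and Smith [15], with exceptional nodes as in the work of Dvořák [16,17]. The obstacle in the present problem is that identifiability does not split along a separator. Blocks that lie in parallel are observed partly through a sum, and a minimal EMP may exploit this sum. The embedding theorem of [7] avoids the difficulty by assuming that paths which leave a subnetwork and return to it are absent or known.

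Our main technical contribution consists of two theorems that need no such assumption. The first shows that a common sum resolves the *finite* ambiguities of any number of blocks at once. The second shows that the *continuous* ambiguities can be removed with two extra signals per entry of the sum.

Section 2 fixes the definitions. Section 3 proves the two theorems just mentioned, and Section 4 constructs the decomposition. Section 5 contains the algorithm, the main theorem and a lower bound on the running time. Section 6 computes exactly minimal EMPs for a class of DAGs that contains all trees and PPNs. Section 7 gives a tutorial example, and Section 8 reduces the EMP of the 25-node example of [1] from 34 signals to the minimum of 27. Section 9 concludes.

## 2 Definitions, Notations and Preliminaries

Let $\mathcal G(\mathcal V,\mathcal E)$ be a digraph with $n$ nodes, without self-loops or isolated nodes. The network is
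$$w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t).$$
The network matrix $G$ has proper real rational entries, $G_{ji}=0$ if $(i,j)\notin\mathcal E$, and $T=(I-G)^{-1}$ is proper and stable. The matrices $B$ and $C$ select the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. The pair $(\mathcal B,\mathcal C)$ is an EMP, and its cardinality is $\nu=|\mathcal B|+|\mathcal C|$. The data consist of the submatrix $T_{\mathcal C,\mathcal B}$.

We use the notion of generic identifiability of [3], which is also the one adopted in [1]. A *parametrization* $G(P,z)$ writes each module as a gain, times a delay, times a ratio of monic polynomials of equal degree. The delays and degrees are prescribed nonnegative integers. The gains and the remaining coefficients form the real vector $P$. In particular, constant modules are a parametrization.

**Definition 1.** An EMP is **valid** if, for every parametrization and almost every $P$, no network matrix other than $G(P,z)$ is consistent with $\mathcal G$ and gives the same $T_{\mathcal C,\mathcal B}$. It is **minimal** if it is valid and has the least possible cardinality, denoted $\nu^*$.

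Adding signals preserves validity, and $(\mathcal V,\mathcal V)$ is valid. A node is a *dource* if one of its out-neighbors receives an edge from each of its in-neighbors. It is a *dink* if one of its in-neighbors sends an edge to each of its out-neighbors.

**Proposition 2.1** [5,8]. *A valid EMP satisfies $\mathcal B\cup\mathcal C=\mathcal V$, excites all sources and dources, and measures all sinks and dinks. Hence $n\le\nu^*\le 2n$.*

We shall use the following facts on semialgebraic sets [18].

- Sets defined by first-order formulas over $\mathbb R$ are semialgebraic, and discrete semialgebraic sets are finite.
- A semialgebraic subset of $\mathbb R^N$ is null if and only if its interior is empty, if and only if its dimension is less than $N$. It then lies in the zero set of a nonzero polynomial.
- Rational maps do not increase dimension, and injective ones preserve it.

Let $f$ be a rational map defined on a nonempty Zariski-open set $U\subseteq\mathbb R^N$. A point $x\in U$ is *ambiguous* if $f(y)=f(x)$ for some $y\in U\setminus\{x\}$. We call $f$ *generically injective* if the ambiguous points form a null set. We call it *regular* if its Jacobian $Df$ is injective at some point, and hence at almost every point.

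**Lemma 2.1.**

1. *A generically injective map is regular.*
2. *If $f$ is regular, the fiber $f^{-1}(f(x))$ is finite for almost every $x$.*
3. *Generic injectivity does not depend on the choice of $U$.*

**Proof.** If $f$ is not regular, the constant rank theorem shows that every point where $Df$ has its largest rank is ambiguous. This proves 1.

Now let $f$ be regular, and let $Y\subset U$ be semialgebraic and null. Then $f^{-1}(f(Y))$ is null. Otherwise it would contain a ball on which $f$ is injective, and we would have $\dim f(Y)\ge N>\dim Y$.

Take for $Y$ the set where $Df$ is not injective. For almost every $x$ the fiber of $x$ avoids $Y$, so it is discrete and therefore finite. This proves 2.

For 3 it suffices to compare two domains $U'\subset U$. If $f$ is generically injective on $U'$, it is regular, and we take $Y=U\setminus U'$. Every ambiguous point for $U$ is ambiguous for $U'$ or lies in $f^{-1}(f(Y))$. The converse is immediate. ∎

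For a vector $x\in\mathbb R^{\mathcal E}$ of edge weights, let $G(x)$ be the corresponding constant matrix and $T(x)=(I-G(x))^{-1}$.

**Lemma 2.2.** *An EMP is valid if and only if $x\mapsto T(x)_{\mathcal C,\mathcal B}$ is generically injective.*

**Proof.** Necessity follows from the parametrization by constants.

For sufficiency, let $Q$ be a nonzero polynomial that vanishes at all ambiguous points and wherever $I-G(x)$ is singular. For any parametrization, $Q(G(P,z))$ is a nonzero rational function of $(P,z)$, because the gains are free. For almost every $P$ it is therefore a nonzero function of $z$.

Fix such a $P$, and let $\tilde G(z)$ give the same data. For all but finitely many real $z_0$, both matrices are defined at $z_0$, the matrix $I-\tilde G(z_0)$ is invertible, and $Q(G(P,z_0))\ne0$. At these points $\tilde G(z_0)=G(P,z_0)$. Hence $\tilde G(z)=G(P,z)$. ∎

From now on we work with constant edge weights.

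## 3 Junctions, blocks and shared pairs

In this section we fix a decomposition of an arbitrary digraph. We show how to design an EMP for each block separately, and we bound the number of signals lost by doing so.

**Definition 2.** A **decomposition** is a partition of $\mathcal V$ into a set $J$ of **junctions** and **blocks** $A_1,\dots,A_k$, with no edge between different blocks.

A block *links* an ordered pair $(s,t)\in J\times J$, where $s=t$ is allowed, if some directed walk from $s$ to $t$ of length at least two has all its internal nodes in that block. A pair that is not an edge is **private** to a block if that block alone links it. It is **shared** if at least two blocks link it.

With $p$ the number of shared pairs, the **price** of the decomposition is
$$\Gamma=|J|+2p.$$

Let $x_a$ collect the weights of the edges with at least one end in $A_a$. The matrices
$$T_a=(I-G_{A_a,A_a})^{-1},\quad L_a=T_aG_{A_a,J},\quad R_a=G_{J,A_a}T_a,\quad K_a=G_{J,A_a}T_aG_{A_a,J}$$
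depend only on $x_a$. They are defined on the set $U_a$ where $I-G_{A_a,A_a}$ is invertible. Expanding $T_a$ as a power series shows that $[K_a]_{ts}=0$ unless $A_a$ links $(s,t)$. The weights can be recovered from
$$G_{A_a,A_a}=I-T_a^{-1},\qquad G_{A_a,J}=T_a^{-1}L_a,\qquad G_{J,A_a}=R_aT_a^{-1}.\tag{1}$$

A *local pattern* is a pair of sets $\mathcal B_a,\mathcal C_a\subseteq A_a$. We associate two maps with it.

- The *private data* $\varphi_a(x_a)$ consist of $[T_a]_{\mathcal C_a,\mathcal B_a}$, $[L_a]_{\mathcal C_a,J}$, $[R_a]_{J,\mathcal B_a}$, and the entries $[K_a]_{ts}$ for the pairs $(s,t)$ private to $A_a$.
- The *shared data* $\kappa_a(x_a)\in\mathbb R^p$ consist of the entries $[K_a]_{ts}$ for all shared pairs $(s,t)$.

Local patterns are assembled into the EMP
$$\mathcal B=J\cup\bigcup_a\mathcal B_a,\qquad \mathcal C=J\cup\bigcup_a\mathcal C_a.\tag{2}$$
The next lemma rests on the usual elimination of nodes by a Schur complement, known in network identification as immersion [19].

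**Lemma 3.1.** *The EMP (2) is valid if and only if the map*
$$\Phi(x_1,\dots,x_k)=\Big(\varphi_1(x_1),\dots,\varphi_k(x_k),\ \sum_a\kappa_a(x_a)\Big)$$
*is generically injective.*

**Proof.** By Lemma 2.1(3), we may assume that $T$ and all $T_a$ exist. Put $K=G_{J,J}+\sum_aK_a$ and $W=(I-K)^{-1}$. Block inversion gives
$$T_{J,J}=W,\quad T_{A_a,J}=L_aW,\quad T_{J,A_a}=WR_a,\quad T_{A_a,A_{a'}}=\delta_{aa'}T_a+L_aWR_{a'}.$$
Thus two weight vectors give the same $T_{\mathcal C,\mathcal B}$ exactly when they give the same $K$ and, for every $a$, the same $[T_a]_{\mathcal C_a,\mathcal B_a}$, $[L_a]_{\mathcal C_a,J}$ and $[R_a]_{J,\mathcal B_a}$.

Apart from entries that vanish identically, these quantities consist of $\Phi$ and of the entries $K_{ts}$ for which $(s,t)$ is an edge. By Lemma 2.1(3), we may consider them on the larger domain where $x_a\in U_a$ and the weights between junctions are arbitrary. If $(s,t)$ is an edge, $K_{ts}$ equals $G_{ts}$ plus a function of $x_1,\dots,x_k$. It therefore determines $G_{ts}$ once $x_1,\dots,x_k$ are given, and it places no constraint on them. The result follows from Lemma 2.2. ∎

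**Definition 3.** A local pattern is **admissible** if

- (A1) $\varphi_a$ is regular, and
- (A2) $(\varphi_a,\kappa_a)$ is generically injective.

By (1), the pattern $(A_a,A_a)$ is admissible. Condition (A2) uses the individual term $\kappa_a$, whereas the experiment reveals only the sum of these terms. The next theorem shows that the sum is enough.

**Theorem 3.1.** *If every local pattern is admissible, then the EMP (2) is valid.*

**Proof.** For $x\in U_a$ define
$$\Delta_a(x)=\{\kappa_a(y)-\kappa_a(x):\ y\in U_a\setminus\{x\},\ \varphi_a(y)=\varphi_a(x)\}.$$
For almost every $x$ this set is finite, by (A1) and Lemma 2.1(2), and it does not contain $0$, by (A2).

*Part 1.* We show that $N_{a,v}=\{x\in U_a: v\in\Delta_a(x)\}$ is null for every fixed $v\in\mathbb R^p$.

For $\lambda\ne0$, let $\lambda\cdot x$ be obtained from $x$ by multiplying the weights of all edges from $J$ into $A_a$ by $\lambda$. This invertible linear map preserves $U_a$. It leaves $T_a$ and $R_a$ unchanged, and it multiplies $L_a$ and $K_a$ by $\lambda$. It therefore maps fibers of $\varphi_a$ onto fibers of $\varphi_a$, and
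$$\Delta_a(\lambda\cdot x)=\lambda\,\Delta_a(x).$$

If $\Delta_a(x)$ is finite and does not contain $0$, then $v\in\lambda\Delta_a(x)$ for only finitely many $\lambda$. By Fubini's theorem, the semialgebraic set $\{(\lambda,x):\lambda\ne0,\ \lambda\cdot x\in N_{a,v}\}$ is null. Its section at some $\lambda\neq0$ is then null as well, and $N_{a,v}$ is the image of that section under a linear map.

*Part 2.* Suppose that $\Phi(y_1,\dots,y_k)=\Phi(x_1,\dots,x_k)$ and that $y_a\ne x_a$ for some $a$. The differences $\kappa_{a'}(y_{a'})-\kappa_{a'}(x_{a'})$ sum to zero. Hence $\Delta_a(x_a)$ meets the set
$$-\sum_{a'\ne a}\big(\Delta_{a'}(x_{a'})\cup\{0\}\big).$$
This set does not depend on $x_a$, and it is finite for almost every choice of the other weights. For such a choice, $x_a$ must lie in a finite union of sets $N_{a,v}$, which is null by Part 1. Fubini's theorem and a union over $a$ show that $\Phi$ is generically injective. Lemma 3.1 completes the proof. ∎

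A minimal EMP need not satisfy (A1) in every block. In a PPN without a direct edge, for instance, one path may be identified by subtracting all the others from the source-to-sink transfer function. The next theorem bounds the possible gain from such effects.

**Theorem 3.2.** *Choose in every block an admissible pattern of least cardinality. Then the cardinality $\nu$ of the EMP (2) satisfies*
$$\nu^*\le\nu\le\nu^*+\Gamma.$$

**Proof.** The first inequality follows from Theorem 3.1.

For the second, start from a minimal EMP and make every junction both excited and measured. By Proposition 2.1 this adds at most $|J|$ signals. The result is valid and has the form (2), so its map $\Phi$ is generically injective.

Each of its local patterns satisfies (A2). Indeed, if $x_a$ is ambiguous for $(\varphi_a,\kappa_a)$, then $(x_1,\dots,x_k)$ is ambiguous for $\Phi$ whatever the other weights are.

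By Lemma 2.1(1), we can fix a point $(x_1,\dots,x_k)$ where $D\Phi$ is injective. Let $d_a=\dim\ker D\varphi_a(x_a)$. The linear map
$$\bigoplus_a\ker D\varphi_a(x_a)\to\mathbb R^p,\qquad(\xi_1,\dots,\xi_k)\mapsto\sum_aD\kappa_a(x_a)\xi_a$$
is injective, and therefore $\sum_ad_a\le p$.

Suppose that $0\ne\xi\in\ker D\varphi_a(x_a)$. By (1), the map $x_a\mapsto(T_a,L_a,R_a)$ has a smooth left inverse. Some entry of $T_a$, $L_a$ or $R_a$ therefore has a nonzero derivative in the direction $\xi$. Adding at most one node to $\mathcal B_a$ and one node to $\mathcal C_a$ makes this entry part of $\varphi_a$. This lowers the dimension of the kernel and preserves (A2).

After at most $d_a$ such steps, the pattern of $A_a$ is admissible. We have thus obtained admissible patterns in all blocks by adding at most $|J|+2\sum_ad_a\le\Gamma$ signals to a minimal EMP. The admissible patterns of least cardinality use no more signals than these. ∎

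## 4 Decomposing a network into small blocks

We now look for a decomposition with small blocks and a small price. A small separator does not by itself give a small price, since $p$ can be quadratic in $|J|$.

Edge directions are ignored in the following notions. A *depth-$\rho$ minor* is a simple graph obtained from a subgraph by contracting disjoint connected subgraphs of radius at most $\rho$.

**Definition 4.** A digraph is **$(c,b)$-sparse** if, for every integer $\rho\ge0$, each of its depth-$\rho$ minors has at most $c(\rho+1)^b$ times as many edges as nodes. A class has **polynomial expansion** if all its members are $(c,b)$-sparse for some fixed $c,b\ge0$.

Planar digraphs are $(3,0)$-sparse. Let $\omega(\rho)$ denote the largest number of disjoint, pairwise adjacent, connected subgraphs of $\mathcal G$ of radius at most $\rho$. A $(c,b)$-sparse digraph satisfies
$$|\mathcal E|\le 2cn,\qquad \omega(\rho)\le 2c(\rho+1)^b+1.\tag{3}$$

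The following lemma is an edge version of the argument of [15]. Closely related statements appear in [16,17]. We include a proof of the form that we need.

**Lemma 4.1.** *Let $\mathcal E'\subseteq\mathcal E$ have $m\ge2$ edges, let $\ell\in\{1,\dots,m\}$, and put $\rho=2\lceil\ell\log_2m\rceil$. In polynomial time one can find a set $F\subseteq\mathcal E'$, a set $Z$ of nodes, and a partition of $\mathcal E'\setminus F$ into parts such that:*

1. *$|F|\le m/\ell$ and $|Z|\le\rho\,\omega(\rho)^2$;*
2. *each part has at most $m/2$ edges;*
3. *every node incident with two different parts belongs to $Z$.*

**Proof.** We maintain a set $F$ and a family $\mathcal K$, both initially empty. The members of $\mathcal K$ are disjoint, pairwise adjacent, connected subgraphs of radius at most $\rho$. Let $Z$ be the set of their nodes. Let $H$ be the undirected multigraph formed by $\mathcal E'$, with the edges of $F$ deleted.

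The *part* of a component of $H-Z$ is the set of edges of $H$ with an end in that component. Different components have disjoint parts. A component is *heavy* if its part has more than $m/2$ edges, so at most one component is heavy.

While a heavy component $X$ exists, we proceed as follows. First we remove from $\mathcal K$ all members that have no edge of $H$ to $X$. The set $X$ remains the heavy component. We then choose $v\in X$ and measure distances from $v$ inside $H[X]$.

*Case 1: every node of $X$ is at distance at most $\rho$.* For each member of $\mathcal K$, take a shortest path in $H[X]$ from $v$ to a neighbor of that member. Add the union of $v$ and these paths to $\mathcal K$. The properties of $\mathcal K$ are preserved, so it has at most $\omega(\rho)$ members. The new member has at most $1+\rho(\omega(\rho)-1)\le\rho\,\omega(\rho)$ nodes.

*Case 2: some node is at distance greater than $\rho$.* For $0\le i\le\rho$, let $e_i\ge1$ be the number of edges between distances $i$ and $i+1$. Put $\alpha_i=\sum_{j<i}e_j$ and $\beta_i=\sum_{i<j\le\rho}e_j$. We claim that
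$$\ell e_i\le\min(\alpha_i,\beta_i)\quad\text{for some }1\le i\le\rho-1.$$
Suppose not, and let $h=\rho/2$. By the symmetry $j\mapsto\rho-j$, we may assume $\alpha_h\le\beta_h$. For $1\le i\le h$ we then have $\alpha_i\le\beta_i$, and hence $\alpha_{i+1}>(1+1/\ell)\alpha_i$. This gives $\alpha_{h+1}>2^{h/\ell}\ge m$, which is impossible. We choose $i$ as in the claim and add the corresponding $e_i$ edges to $F$.

In both cases the next heavy component, if there is one, is a proper subset of $X$. The process therefore stops after at most $2m$ rounds.

In Case 2 the next heavy component lies on one side of the cut. Thus at least $\ell e_i$ edges lie inside $X$ and inside no later heavy component. These edge sets are disjoint for different rounds, which gives $\ell|F|\le m$. The bound on $|Z|$ follows from Case 1.

At the end, we take the nonempty parts of the components, together with a one-edge part for each edge of $H$ inside $Z$. They satisfy 2 and 3. ∎

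**Theorem 4.1.** *For every digraph and every integer $\sigma\ge2$, one can compute in polynomial time a decomposition in which each block is incident with at most $\sigma$ edges. Its price is zero if $\sigma\ge|\mathcal E|$. If the digraph is $(c,b)$-sparse, then*
$$\Gamma\le c_0\,n\,\sigma^{-1/(4b+4)},$$
*where $c_0$ depends only on $c$ and $b$.*

**Proof.** Start with the single part $\mathcal E$. As long as some part has $m>\sigma$ edges, split it by Lemma 4.1. Try all $\ell\le m$, and keep an outcome of least *cost* $2|F|+3|Z|^2$.

Let $J$ consist of the nodes of all sets $Z$ and the ends of the edges of all sets $F$. By item 3 of the lemma and induction, all edges at a node outside $J$ lie in one final part. Group the nodes outside $J$ according to this part. The groups form the blocks of a decomposition, and each is incident with at most $\sigma$ edges. If $\sigma\ge|\mathcal E|$, then $J$ is empty and $\Gamma=0$.

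Let $(s,t)$ be a shared pair. There are two different final parts that are both incident with $s$ and with $t$. At the split that separated these parts, item 3 gives $s,t\in Z$. Summing over all splits, we obtain
$$p\le\sum|Z|^2,\qquad |J|\le\sum(2|F|+|Z|).$$
Hence $\Gamma$ is at most the total cost.

Now let $\mathcal G$ be $(c,b)$-sparse, and put $\gamma=1/(4b+4)$. For $\ell=\lceil m^\gamma\rceil$, Lemma 4.1 and (3) give $|F|\le m^{1-\gamma}$ and
$$|Z|^2=O\big((\ell\log m)^{4b+2}\big)=O\big(m^{1-2\gamma}(\log m)^{4b+2}\big).$$
Splitting a part with $m$ edges thus costs at most $c_1m^{1-\gamma}$, where $c_1$ depends only on $c$ and $b$.

Charge $c_1m^{-\gamma}$ to each edge of that part. The successive split parts that contain a given edge all have more than $\sigma$ edges, and each is at most half as large as the previous one. The total charge to an edge is therefore at most $c_1\sigma^{-\gamma}/(1-2^{-\gamma})$. The result follows from $|\mathcal E|\le2cn$. ∎

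## 5 Design algorithm of a near-minimal EMP

We state the algorithm first, then its guarantee, and finally a limit on what any algorithm can achieve.

> **Algorithm 1.** Synthesis of a near-minimal EMP
>
> **Input:** a digraph $\mathcal G$ and a tolerance $0<\varepsilon\le1$.
> **Output:** a valid EMP $(\mathcal B,\mathcal C)$.
>
> 1. For $\sigma=2,3,\dots$, compute the decomposition of Theorem 4.1 and its price $\Gamma$. Stop as soon as $\Gamma\le\varepsilon n$.
> 2. For each block, test all local patterns for admissibility, and keep an admissible one of least cardinality.
> 3. Return the EMP (2).

**Comment.** The algorithm needs neither a planar embedding nor the constants $c$ and $b$. Identifiability is tested only inside the blocks.

**Theorem 5.1 (main result).** *For every digraph without self-loops or isolated nodes, Algorithm 1 returns a valid EMP of cardinality*
$$\nu\le\nu^*+\varepsilon n\le(1+\varepsilon)\nu^*.$$
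*On $(c,b)$-sparse digraphs its running time is $n^{O(1)}+2^{\mathrm{poly}(1/\varepsilon)}n$, where the polynomial in the exponent depends only on $c$ and $b$.*

**Proof.** Step 1 stops at the latest when $\sigma\ge|\mathcal E|$, so it takes polynomial time. Validity follows from Theorem 3.1. The bound on $\nu$ follows from Theorem 3.2 and $\nu^*\ge n$. It remains to show that step 2 can be carried out, and in the stated time.

A block has at most $2\sigma$ nodes, and hence at most $4^{2\sigma}$ local patterns. It has at most $\sigma$ weights and at most $\sigma$ neighboring junctions. By Cramer's rule, $\psi=(\varphi_a,\kappa_a)$ has $O(\sigma^2)$ nonzero entries. Each is a ratio of integer polynomials of degree $O(\sigma)$, with coefficients of $\sigma^{O(1)}$ bits and with denominator $\det(I-G_{A_a,A_a})$.

Condition (A1) is the sentence
$$\exists x\in U_a\ \ \forall\xi:\quad D\varphi_a(x)\xi=0\Rightarrow\xi=0.$$
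Condition (A2) says that the set of ambiguous points of $\psi$ has empty interior:
$$\forall x\ \forall\eta>0\ \ \exists y\in U_a\ \ \forall y'\in U_a:\quad\|y-x\|^2<\eta\ \text{ and }\ \big(\psi(y')=\psi(y)\Rightarrow y'=y\big).$$
After clearing denominators, both are sentences over $\mathbb R$ with at most three blocks of quantifiers and $O(\sigma)$ variables.

For a fixed number of quantifier blocks, a sentence with $N$ variables and $s$ integer polynomials of degree at most $d$ and coefficient length at most $L$ can be decided in time $L^{O(1)}(sd)^{N^{O(1)}}$ [20]. There are at most $n$ blocks, so step 2 takes time $2^{\sigma^{O(1)}}n$.

For a $(c,b)$-sparse digraph, Theorem 4.1 shows that step 1 stops with $\sigma=O(\varepsilon^{-(4b+4)})$. ∎

**Comment.** For planar networks the blocks have $O(\varepsilon^{-4})$ edges. On any fixed class of polynomial expansion, the choice $\varepsilon=(\log n)^{-\beta}$ with a small constant $\beta>0$ gives a polynomial-time algorithm whose ratio $\nu/\nu^*$ tends to 1.

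The next theorem shows that, under standard complexity assumptions, the exponential dependence on a power of $1/\varepsilon$ cannot be removed from Theorem 5.1.

**Theorem 5.2.** *Consider the DAGs that become planar after the deletion of two nodes. They are $(5,0)$-sparse, and computing $\nu^*$ is NP-hard for them. No algorithm finds a valid EMP of cardinality at most $(1+\varepsilon)\nu^*$ for these DAGs*

1. *in time polynomial in $n$ and $1/\varepsilon$, unless P = NP;*
2. *in time $2^{o(\varepsilon^{-1/2})}n^{O(1)}$, unless the Exponential Time Hypothesis (ETH) fails.*

**Proof.** Every minor of such a graph is planar after the deletion of at most two nodes, so it has at most five edges per node.

Let $H$ be an undirected planar graph without isolated vertices, and let $\tau$ be the least size of a vertex cover of $H$. Build a DAG whose nodes are the vertices of $H$, the edges of $H$, and two sources $u_1,u_2$. For each vertex $v$, include the edges $(u_1,v)$ and $(u_2,v)$. For each edge $e=\{v,v'\}$ of $H$, include the edges $(v,e)$, $(v',e)$ and $(u_2,e)$. Deleting $u_1$ and $u_2$ leaves a subdivision of $H$. We claim that $\nu^*=n+\tau$.

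In a valid EMP, both sources are excited and all sinks $e$ are measured. Each $v$ is a dink because of $u_2$, so it is measured too. Suppose that neither end of $e=\{v,v'\}$ is excited. The three weights entering $e$ then appear in the data only through $T_{eu_1}$ and $T_{eu_2}$. These are linear in the three weights and cannot determine them. Hence the excited vertices cover $H$, and $\nu^*\ge n+\tau$.

Conversely, excite the sources and a least vertex cover, and measure all nodes except the sources. Then $G_{vu_i}=T_{vu_i}$. For $e=\{v,v'\}$ with $v$ excited, we have $G_{ev}=T_{ev}$. The entry $T_{eu_1}$ then gives $G_{ev'}$ whenever $G_{v'u_1}\neq0$, and $T_{eu_2}$ gives $G_{eu_2}$. This proves the claim.

Vertex cover in planar graphs with $N$ vertices is NP-hard [21], and under ETH it has no $2^{o(\sqrt N)}$ algorithm [22, Ch. 14]. Here $n=O(N)$. Since $\nu^*\le2n$, the choice $\varepsilon=1/(4n)$ forces an exact solution. All assertions follow. ∎

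## 6 Minimal EMPs for series-parallel DAGs

The tolerance $\varepsilon$ can be dispensed with for a class of DAGs that contains both building blocks of [1].

**Definition 5.** A digraph is **two-terminal series-parallel (SP)** if it is a single edge, or if it is obtained from two SP digraphs $H_1,H_2$ in one of two ways. A *series* composition identifies the sink of $H_1$ with the source of $H_2$. A *parallel* composition identifies the two sources and the two sinks, without duplicating an edge.

Let $H$ be SP, with an excited source $s$ and a measured sink $t$. Let $(\mathcal B^\circ,\mathcal C^\circ)$ be a pattern on its internal nodes that excites or measures each of them. Put
$$\varphi_H=(T_{\mathcal C^\circ,\mathcal B^\circ},\,T_{\mathcal C^\circ,s},\,T_{t,\mathcal B^\circ}),\qquad\theta_H=T_{ts}.$$
The pattern is valid exactly when $(\varphi_H,\theta_H)$ is generically injective. We call a valid pattern *rigid* if $\varphi_H$ is generically injective, and *loose* if $\varphi_H$ is not regular. A single edge is loose. The next lemma extends the PPN criterion of [7].

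**Lemma 6.1.** *Every valid pattern of an SP digraph is rigid or loose. Moreover:*

1. *A parallel composition is valid if and only if both parts are valid and at least one is rigid. It is rigid if and only if both parts are rigid.*
2. *A series composition at a node $v$ is valid if and only if both parts are valid. It is then loose if and only if one of the following holds:*
   - *$H_2$ is loose, and neither $v$ nor an internal node of $H_1$ is excited;*
   - *$H_1$ is loose, and neither $v$ nor an internal node of $H_2$ is measured.*

**Proof.** We use induction on the composition, and write $\varphi_i,\theta_i$ for the maps of $H_i$.

In a parallel composition, $\varphi_H=(\varphi_1,\varphi_2)$ up to zero entries, and $\theta_H=\theta_1+\theta_2$. An ambiguity in one part is an ambiguity of $H$, so both parts must be valid. If one part is rigid, its weights are determined, and subtraction gives $\theta_i$ for the other part. If both are loose, $D\varphi_H$ has a kernel of dimension at least two everywhere, so $(\varphi_H,\theta_H)$ is not regular. Finally, $\varphi_H$ is generically injective if both parts are rigid, and it is not regular if one part is loose.

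In a series composition we may assume that $v$ is measured, since reversing all edges exchanges excitations and measurements. For $i$ in $H_1$ and $j$ in $H_2$ we have $T_{ji}=T_{jv}T_{vi}$, and $T_{vi}$ is a nonzero polynomial. If $v$ or an internal node of $H_1$ is excited, it follows that $\varphi_H$ and $(\varphi_1,\theta_1,\varphi_2,\theta_2)$ are rational functions of each other. Otherwise the same holds for $\varphi_H$ and $(\varphi_1,\theta_1,\varphi_2)$. In both cases, adding $\theta_H=\theta_1\theta_2$ is equivalent to adding $\theta_2$. The assertions follow from Lemma 2.1(3). ∎

**Theorem 6.1.** *Let $\mathcal G$ be a DAG all of whose biconnected components, bridges included, are SP. Then a minimal EMP can be computed in time $O(n)$.*

**Proof.** By Proposition 2.1, it suffices to consider EMPs that excite the sources, measure the sinks and satisfy $\mathcal B\cup\mathcal C=\mathcal V$.

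For a component $H$, let $\mathcal B_H$ consist of its nodes that are excited or have an incoming edge outside $H$. Let $\mathcal C_H$ consist of its nodes that are measured or have an outgoing edge outside $H$. We claim that the EMP is valid if and only if $(\mathcal B_H,\mathcal C_H)$ is valid for every $H$.

A path between two nodes of $H$ stays in $H$, so $T_{\mathcal C_H,\mathcal B_H}$ depends only on the weights of $H$. All paths between two given nodes of $\mathcal G$ traverse the same components and the same cut nodes between them. Hence every nonconstant entry of $T_{\mathcal C,\mathcal B}$ is a product of entries of the matrices $T_{\mathcal C_H,\mathcal B_H}$.

Conversely, let $v\in\mathcal B_H$ and $v'\in\mathcal C_H$ be distinct. If $v$ is excited, put $i=v$. Otherwise $v$ is measured, and we walk backwards from $v$, starting with an edge outside $H$, until we reach a source $i$. In both cases $i$ is excited, and $T_{vi}$ is either 1 or a nonzero entry of the data. Choose a measured node $j$ symmetrically for $v'$. Every path from $i$ to $j$ passes through $v$ and then $v'$, so
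$$T_{v'v}=T_{ji}/(T_{jv'}T_{vi}).$$
The two collections of data are thus rational functions of each other, which proves the claim.

Each node has one of three statuses: excited, measured, or both. Consider first one SP component, with arbitrary costs for the statuses of its nodes. Its composition tree can be found in linear time [23]. Assign to each valid pattern of a subdigraph in this tree a state, which records whether it is rigid, whether it excites an internal node, and whether it measures one.

By Lemma 6.1, the validity and the state of a composition are determined by the states of its parts and, in the series case, by the status of $v$. Keeping the least cost of each of the eight states therefore solves the component in linear time.

Finally, root the tree of components and cut nodes of each connected component of $\mathcal G$, and process it from the leaves. Solve each biconnected component once for each status of its parent cut node. At any other node, the cost of a status is its own cost, 1 or 2, plus the optimal costs already computed for the components below that node. Statuses excluded for sources and sinks get infinite cost. The status of a node determines its membership in $\mathcal B_H$ and $\mathcal C_H$, so by the claim this recursion yields a minimal EMP. An SP digraph has fewer than two edges per node, and the total time is $O(n)$. ∎

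## 7 A tutorial example

Consider the planar DAG with nodes $1,\dots,n$ and all edges $(i,i+1)$ and $(i,i+2)$. Let $n=k(q+2)+2$, with $k\geq1$ and $q\ge2$.

In [1], the induced tree of a node consists of that node and the nodes it reaches by exactly one path. Here the induced tree of $i<n$ is the single edge $(i,i+1)$. The algorithm of [1] needs all these trees. It excites their roots and measures their sinks, so it returns $2n-2$ signals.

To apply Section 3, take as junctions the nodes congruent to 1 or 2 modulo $q+2$. There are $k$ blocks of $q$ consecutive nodes. Each block links the two junctions before it to the two junctions after it. These four pairs are private, so $p=0$.

Relabel one block as $1,\dots,q$, with neighboring junctions $-1,0$ and $q+1,q+2$. Measure all its nodes and excite none. The private data then contain the rows $u_1,\dots,u_q$ of $L_a$ and the rows $u_{q+1},u_{q+2}$ of $K_a$, restricted to the columns $-1,0$. With $u_{-1}=(1,0)$ and $u_0=(0,1)$, we have
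$$u_j=G_{j,j-1}u_{j-1}+G_{j,j-2}u_{j-2}\quad(1\le j\le q+1),\qquad u_{q+2}=G_{q+2,q}u_q.$$
For $1\le j\le q+1$, this gives $\det(u_{j-1},u_j)=-G_{j,j-2}\det(u_{j-2},u_{j-1})$. These consecutive rows are thus independent when the weights are nonzero, and the equations determine all weights of the block. The pattern is admissible.

Theorem 3.1 now gives a valid EMP with $n+2(k+1)$ signals. The ratio between $2n-2$ and this number tends to 2 as $q\to\infty$. Hence the algorithm of [1] has no approximation ratio below 2 on planar DAGs.

## 8 Example

For the 25-node DAG in Section 7 of [1], the algorithm of that paper returns 34 signals. It is observed there that $\nu^*\ge27$, because nodes 3 and 21 are both dources and dinks. We show by a direct argument that $\nu^*=27$.

The sources are 1, 4 and 5. The in-neighbors of the other nodes, read from Tables 2 and 3 of [1], are as follows.

| Node | In-neighbors | Node | In-neighbors | Node | In-neighbors |
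|---|---|---|---|---|---|
| 2 | 1 | 12 | 7, 11 | 20 | 14, 15 |
| 3 | 2 | 13 | 7, 9, 12 | 21 | 16 |
| 6 | 7 | 14 | 8, 9, 10 | 22 | 16, 17, 18, 21 |
| 7 | 2, 8 | 15 | 9 | 23 | 19 |
| 8 | 1, 2, 3, 4 | 16 | 11 | 24 | 18, 19, 20 |
| 9 | 5, 8 | 17 | 12, 16 | 25 | 19 |
| 10 | 4, 5 | 18 | 11, 13 | | |
| 11 | 6 | 19 | 13, 14 | | |

Take
$$\mathcal B=\{1,2,3,4,5,6,16,21\},\qquad\mathcal C=\mathcal V\setminus\{1,2,4,5,6,16\}.$$
The cardinality is $8+19=27$. For every node $j$, with $\mathcal N_j^-$ its set of in-neighbors,
$$T_{j,\mathcal B}=I_{j,\mathcal B}+\sum_{i\in\mathcal N_j^-}G_{ji}T_{i,\mathcal B}.\tag{4}$$

We first check that all rows $T_{j,\mathcal B}$ are known. This is clear for the measured nodes and the sources. The remaining nodes 2, 6 and 16 are excited, and they are the only in-neighbors of the measured nodes 3, 11 and 21, respectively. The three corresponding weights are therefore entries of the data, and (4) gives the three missing rows.

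Now consider the vertex-disjoint paths
$$(1),\ (3,8),\ (2,7,13,18),\ (4,10,14,19),\ (5,9,15,20),\ (6,11,12,17),\ (16),\ (21).$$
They start in $\mathcal B$ and cover all nodes except the sinks. No node has two in-neighbors on the same path. The generic rank of $T_{\mathcal N_j^-,\mathcal B}$ equals the largest number of vertex-disjoint paths from $\mathcal B$ to $\mathcal N_j^-$ [3], so it is $|\mathcal N_j^-|$ for every $j$. Thus (4) determines all weights, and the EMP is valid and minimal.

## 9 Conclusion

We have shown that the blocks of any decomposition can be designed independently, with a loss of at most one signal per junction and two signals per shared pair. For networks of polynomial expansion, with or without loops, this gives an efficient approximation scheme for the minimal EMP. For DAGs with SP biconnected components, an exactly minimal EMP is obtained in linear time.

The admissibility test uses a decision procedure for the reals, which is impractical for large blocks, and no polynomial running time is claimed for arbitrary digraphs. Our hardness proof uses two nodes outside a planar graph, so it leaves open whether exact minimization is NP-hard for planar DAGs.
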